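# Local convergence of plain semismooth Newton methods for complementarity systems with degenerate nonisolated solutions

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the semismooth Newton method with a truncated pseudoinverse and the unconstrained Levenberg–Marquardt method, with full steps and no safeguards, near solutions of complementarity systems that may be nonisolated and may violate strict complementarity. Under local error bounds for the faces of the solution set, we prove local R-linear convergence to a solution, for both the minimum and the Fischer–Burmeister reformulation. The truncation tolerance is fixed and small. The regularization parameter stays between positive bounds or, for the minimum function, may decay like a power of the residual with exponent below two. The error bounds hold for all affine systems, for KKT systems with a noncritical multiplier, and under a constant rank condition. An analogous result holds for semidefinite complementarity. We also prove the generic local convergence of the nonsmooth projection method for generalized Nash equilibrium problems conjectured by Dorsch, Jongen and Shikhman. Our proof covers almost all affine perturbations of smooth data and every piecewise affine encoding of the Fritz John conditions, at solutions where the generalized Jacobians have full row rank. Examples show that the rate can be only linear and that the piecewise error bound alone does not suffice.

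**Keywords** Complementarity system · Semismooth Newton method · Levenberg–Marquardt method · Error bound · Nonisolated solution · Generalized Nash equilibrium problem

## 1 Introduction

This paper addresses the local behavior of the simplest Newton-type methods for the complementarity system

$$a(z)=0,\quad b(z)\ge 0,\quad c(z)\ge 0,\quad d(z)\ge 0,\quad c(z)^\top d(z)=0. \tag{1}$$

The functions $a,b,c,d$ are defined on $\mathbb R^n$ and have locally Lipschitz derivatives, and $c,d$ take values in $\mathbb R^r$. The Karush–Kuhn–Tucker (KKT) systems of optimization problems, variational problems and generalized Nash equilibrium problems (GNEPs) all have this form. A standard approach rewrites (1) as

$$F(z):=\begin{pmatrix}a(z)\\ \min\{0,b(z)\}\\ \big(\varphi(c_i(z),d_i(z))\big)_{i=1}^r\end{pmatrix}=0, \tag{2}$$

where $\varphi$ is the minimum function or the Fischer–Burmeister function $\varphi_{\rm FB}(\alpha,\beta):=\alpha+\beta-\sqrt{\alpha^2+\beta^2}$. With a generalized Jacobian $G_k$ of $F$ at $z^k$, one then takes the Newton step

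$$z^{k+1}=z^k-(G_k)_\tau^\dagger F(z^k) \tag{3}$$

or the Levenberg–Marquardt step

$$z^{k+1}=z^k-(G_k^\top G_k+\mu_kI)^{-1}G_k^\top F(z^k). \tag{4}$$

Here $G_\tau^\dagger$ is the Moore–Penrose inverse of the matrix obtained from $G$ by setting all singular values below $\tau>0$ to zero. We call these methods *plain*, since they involve no constraints, line search, identification of active sets or acceptance test.

The classical theory [18,22] requires nonsingular generalized Jacobians, and hence an isolated solution. For smooth $F$, nonsingularity can be replaced by an error bound or a related regularity condition [26,27]. The hard case is a solution that is both nonisolated and *degenerate*, meaning that strict complementarity fails. For this case, the LP-Newton method and a constrained Levenberg–Marquardt method were analyzed in [9,10]. Fischer, Herrich, Izmailov and Solodov [12] proved that they converge quadratically under a piecewise error bound.

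Those methods solve a linear or quadratic program in every step. Its constraints keep the iterates away from zeros of a smooth piece of $F$ that do not solve (1). The plain methods have no such protection. They do move to these spurious zeros, and they may switch pieces forever. We know of no result that guarantees their convergence in the hard case for general nonlinear problems. Dorsch, Jongen and Shikhman [8] met this difficulty when they proposed the pseudoinverse iteration for GNEPs under the name *nonsmooth projection method*. They showed that it is generically well defined and conjectured that it is generically locally convergent.

We prove that the plain methods do converge. The main results are as follows.

- If the faces of the solution set of (1) admit local error bounds, then (3) with any sufficiently small fixed $\tau$ converges locally and R-linearly, for both choices of $\varphi$ and all choices of $G_k$. So does (4) under suitable bounds on $\mu_k$ (Theorem 3).
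- The face error bound is stronger than the piecewise error bound. Nevertheless, it holds in the applications of [12] to noncritical multipliers and to GNEPs with a constant rank condition, and at every solution of an affine system.
- The convergence conjectured in [8] holds for almost all affine perturbations of a smooth GNEP and for every piecewise affine encoding of its Fritz John conditions, at solutions with generalized Jacobians of full row rank (Theorem 5). For a natural encoding, this rank condition is itself generic.
- Under error bounds for the rank-constrained parts of the solution set, the convergence result extends to semidefinite complementarity systems (Theorem 6).

All of this rests on one observation. The linearization at a point $s$ need not be accurate at the solution nearest to $s$. It is accurate at a solution on a suitable, possibly more degenerate, face, at a comparable distance from $s$. A minimum of weighted distances to the faces selects this solution, and it contracts in every step.

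Let us relate this to further work. Charisopoulos and Davis [4] use a Fejér-type argument for Polyak steps, and obtain superlinear convergence of a bundle variant. They assume semismoothness uniformly along the solution set, which already fails for $\min\{x,y\}=0$ at the origin. Our one-step estimate is of the same Fejér type. The results for nonisolated solutions in [16] require smoothness on a manifold around the solution set. Other approaches to degeneracy use constrained subproblems [13], complementarity subproblems [5], or correction steps [1,6]. For piecewise affine $F$, pseudoinverse steps near a solution are orthogonal projections onto finitely many subspaces, and their convergence, without a rate, follows from Práger's theorem [21]. Choosing a stratum according to the position of the iterate is also central to the analysis of subgradient sequences in [19].

Section 2 contains the abstract convergence theorem. Sections 3 and 4 verify its assumptions for piecewise smooth functions and for (2). Sections 5–7 treat KKT systems, GNEPs and semidefinite complementarity.

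Throughout, $Z$ is the solution set and $z^*\in Z$ is fixed. Vector norms are Euclidean, $\mathscr B_\delta(z)$ is a closed ball, $JH$ is the Jacobian of $H$, and $\partial H$ is Clarke's generalized Jacobian. We set $\operatorname{dist}[s,\emptyset]:=\infty$. A method stops when it reaches a solution. Besides Hoffman's lemma, we use two known error bounds.

- If $\Theta$ is continuously differentiable, $D$ is closed and convex, $\Theta(z^*)\in D$, and $0\in\operatorname{int}(\Theta(z^*)+\operatorname{range}J\Theta(z^*)-D)$, then $\operatorname{dist}[s,\Theta^{-1}(D)]=O(\operatorname{dist}[\Theta(s),D])$ near $z^*$ [23]. For equations and inequalities, this is the Mangasarian–Fromovitz constraint qualification (MFCQ).
- A system of equations and inequalities with locally Lipschitz derivatives has a local error bound under the relaxed constant rank constraint qualification (RCRCQ) [20]. This requires that the gradients of the equations, together with those of any subset of the active inequalities, have locally constant rank.

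## 2 A general framework for the local convergence of plain methods

In this section, $F:\mathbb R^n\to\mathbb R^m$ is any locally Lipschitz function with zero set $Z$. The matrix $G_k$ is an arbitrary element of a nonempty set $\mathscr G(z^k)$, and all such matrices have norm at most $L$ near $z^*$. For $y\in Z$, we define the linearization error

$$E(s,y):=\sup\{\|F(s)+G(y-s)\|\mid G\in\mathscr G(s)\}.$$

A *layering* is a chain of closed sets $Z_0\subseteq\dots\subseteq Z_p=Z$ with $z^*\in Z_0$. We put $Z_{-1}:=\emptyset$. A pair $(s,y)$ is *$(\eta,\delta)$-admissible* if $s,y\in\mathscr B_\delta(z^*)$ and, for some $j$,

$$y\in Z_j\quad\text{and}\quad\|s-y\|\le\eta\operatorname{dist}[y,Z_{j-1}].$$

**Assumption 1** (*Error bound*) There is $\omega>0$ such that $\operatorname{dist}[s,Z]\le\omega\|F(s)\|$ for all $s$ near $z^*$.

**Assumption 2** (*Layered semismoothness*) There is a layering with the following property. For every $\varepsilon>0$ there are $\eta,\delta>0$ such that $E(s,y)\le\varepsilon\|s-y\|$ for all $(\eta,\delta)$-admissible pairs.

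**Assumption 3** (*Layered strong semismoothness*) There are a layering and $\eta,\delta,C>0$ such that $E(s,y)\le C\|s-y\|^2$ for all $(\eta,\delta)$-admissible pairs.

Assumption 3 implies Assumption 2. For $F(x,y)=\min\{x,y\}$, it holds with $Z_0=\{0\}$ and $Z_1=Z$.

Given weights $0<\kappa_0<\dots<\kappa_p=1$, we define

$$V(s):=\min_{0\le j\le p}\kappa_j\operatorname{dist}[s,Z_j].$$

If the minimum is attained at $j$ and $y$ is a point of $Z_j$ nearest to $s$, we call $y$ a *center of $s$ of level $j$*. Then

$$\kappa_0\operatorname{dist}[s,Z]\le V(s)=\kappa_j\|s-y\|\le\operatorname{dist}[s,Z]. \tag{5}$$

The next lemma is the key step. The accuracy demanded on a level may depend arbitrarily on the weight of that level.

**Lemma 1** *Let Assumption 2 hold and let $\varepsilon:(0,1]\to(0,\infty)$ be any function. There are weights and $\delta>0$ such that*

$$E(s,y)\le\varepsilon(\kappa_j)\|s-y\|$$

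*whenever $s\in\mathscr B_\delta(z^*)$ and $y$ is a center of $s$ of level $j$. Under Assumption 3, the weights and $\delta$ can instead be chosen so that $E(s,y)\le C\|s-y\|^2$ for all such $s$ and $y$.*

*Proof* Start with $\kappa_p:=1$. Given $\kappa_j$, take $\eta_j,\delta_j$ from Assumption 2 for the accuracy $\varepsilon(\kappa_j)$. If $j\ge1$, set $\kappa_{j-1}:=\kappa_j\eta_j/(1+\eta_j)$. Finally, let $\delta:=\frac12\min_j\delta_j$.

Let $y$ be a center of $s\in\mathscr B_\delta(z^*)$ of level $j$. Since $z^*\in Z_j$, we have $\|s-y\|\le\|s-z^*\|$, so $s,y\in\mathscr B_{\delta_j}(z^*)$. If $j\ge1$, the minimality of $j$ gives

$$\operatorname{dist}[y,Z_{j-1}]\ge\operatorname{dist}[s,Z_{j-1}]-\|s-y\|\ge\Big(\frac{\kappa_j}{\kappa_{j-1}}-1\Big)\|s-y\|=\frac{\|s-y\|}{\eta_j}.$$

Thus $(s,y)$ is $(\eta_j,\delta_j)$-admissible, as it also is for $j=0$. Under Assumption 3, use its constants $\eta,\delta$ on every level. □

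**Lemma 2** *Under Assumptions 1 and 2, there is $\sigma_0>0$ such that $\|G^\top F(s)\|\ge\sigma_0\|F(s)\|$ for all $s$ near $z^*$ and all $G\in\mathscr G(s)$.*

*Proof* Apply Lemma 1 with $\varepsilon(\kappa):=\kappa/(2\omega)$, and let $y$ be a center of $s$. By (5) and Assumption 1, $E(s,y)\le\frac12\|F(s)\|$ and $\|s-y\|\le\omega\|F(s)\|/\kappa_0$. Hence

$$\tfrac12\|F(s)\|^2\le F(s)^\top G(s-y)\le\frac{\omega}{\kappa_0}\|G^\top F(s)\|\,\|F(s)\|.$$

Take $\sigma_0:=\kappa_0/(2\omega)$. □

We consider three parameter rules, in which $\underline\mu$ and $\bar\mu$ are arbitrary positive constants.

- **(N)** Method (3) with a fixed $\tau\in(0,\sigma_0/2]$.
- **(LM1)** Method (4) with $\underline\mu\le\mu_k\le\bar\mu$.
- **(LM2)** Method (4) with $\underline\mu\|F(z^k)\|^\theta\le\mu_k\le\bar\mu$, for a fixed $\theta\in(0,2)$.

**Theorem 1** *Let Assumptions 1 and 2 hold, and consider (N) or (LM1). Alternatively, let Assumptions 1 and 3 hold, and consider (LM2). There are $\rho,C>0$ and $q\in(0,1)$, depending on the constants of the rule, such that every sequence generated from $z^0\in\mathscr B_\rho(z^*)$ converges to some $\bar z\in Z$, and*

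$$\|z^k-\bar z\|\le C\operatorname{dist}[z^k,Z]\le C^2q^k\operatorname{dist}[z^0,Z]\quad\text{for all }k. \tag{6}$$

*Proof* Write a step from $s\notin Z$ as $s^+=s-MF(s)$, where $M=G_\tau^\dagger$ or $M=(G^\top G+\mu I)^{-1}G^\top$. The singular value decomposition shows that $MG$ is symmetric with eigenvalues in $[0,1]$. It also gives $\|M\|\le1/\tau$ and $\|M\|\le1/(2\sqrt\mu)$, respectively.

*Step 1: a lower bound on the step.* For (3), $GM$ projects onto the left singular vectors that are retained. Hence

$$\|G^\top F(s)\|\le L\|GMF(s)\|+\tau\|F(s)\|\le L^2\|MF(s)\|+\tfrac12\sigma_0\|F(s)\|.$$

For (4), $\|G^\top F(s)\|\le(L^2+\bar\mu)\|MF(s)\|$. In both cases, Lemma 2 yields $\alpha\in(0,\omega]$ such that

$$\|MF(s)\|\ge\alpha\|F(s)\|\quad\text{for all }s\text{ near }z^*. \tag{7}$$

*Step 2: choice of the weights.* We now choose new weights, with $\alpha$ fixed. Put $t_j:=\alpha\kappa_j/\omega\in(0,1]$. We claim that the weights and $\delta>0$ can be chosen so that

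$$\|M\|\,E(s,y)\le\tfrac1{16}t_j^2\|s-y\| \tag{8}$$

whenever $s\in\mathscr B_\delta(z^*)\setminus Z$ and $y$ is a center of $s$ of level $j$.

For (N) and (LM1), $\|M\|$ is bounded by a constant $\beta$, and we apply Lemma 1 with $\varepsilon(\kappa):=(\alpha\kappa/\omega)^2/(16\beta)$. For (LM2), take the weights from the second part of Lemma 1. By (5) and Assumption 1, $\mu\ge\underline\mu(\kappa_0\|s-y\|/\omega)^\theta$. The left side of (8) is therefore $O(\|s-y\|^{2-\theta/2})$. Since $\theta<2$ and $\|s-y\|\le\delta$, (8) holds for small $\delta$. We also take $\delta$ so small that Assumption 1 and Lemma 2 apply on $\mathscr B_\delta(z^*)$.

*Step 3: contraction.* Let $u:=s-y$ and $e:=F(s)-Gu$, so that $\|e\|\le E(s,y)$. By (7), Assumption 1 and (5), $\|MF(s)\|\ge t_j\|u\|$. With (8), this gives

$$\|MGu\|\ge\|MF(s)\|-\|Me\|\ge\tfrac12t_j\|u\|.$$

Since the eigenvalues of $MG$ lie in $[0,1]$, we have $\|(I-MG)u\|^2\le\|u\|^2-\|MGu\|^2$. From $s^+-y=(I-MG)u-Me$ we obtain

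$$\|s^+-y\|\le\Big(\sqrt{1-t_j^2/4}+t_j^2/16\Big)\|u\|\le q\|u\|,\qquad q:=1-t_0^2/16.$$

Because $y\in Z_j$, it follows that

$$V(s^+)\le\kappa_j\|s^+-y\|\le qV(s),\qquad\|s^+-s\|\le2\|u\|\le\frac2{\kappa_0}V(s). \tag{9}$$

*Step 4: convergence.* Set $C:=2/(\kappa_0(1-q))$ and $\rho:=\delta/(2+2C)$. Since $V(z^0)\le\|z^0-z^*\|$, induction with (9) keeps all iterates in $\mathscr B_{\delta/2}(z^*)$. Moreover, $V(z^k)\le q^kV(z^0)$, and the steps from $z^k$ onward have total length at most $CV(z^k)$. Together with (5), this proves convergence to a solution and (6). □

The plain methods keep their fast rate whenever the limit is a point of smoothness.

**Theorem 2** *In the setting of Theorem 1, suppose that $F$ has a Lipschitz derivative near $\bar z$ and that $\mathscr G=\{JF\}$ there. Put $e_k:=\|z^k-\bar z\|$. Then $e_{k+1}=O(e_k^2)$ for (3), and $e_{k+1}=O(e_k^2+\mu_ke_k)$ for (4).*

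*Proof* Let $v$ be a right singular vector of $JF(\bar z)$ with singular value $\sigma>0$. Applying Lemma 2 at $\bar z+tv$ and letting $t\to0$ gives $\sigma\ge\sigma_0$. So every singular value of $G_k$ is either $O(e_k)$ or at least $\sigma_0-O(e_k)$. The steps are $O(e_k)$ by (9), and Taylor expansion yields

$$F(z^{k+1})=(I-G_kM_k)G_k(z^k-\bar z)+O(e_k^2).$$

For (3), the nonzero singular values of $(I-G_kM_k)G_k$ are those of $G_k$ below $\tau$, which are $O(e_k)$ for large $k$. For (4), they have the form $\sigma\mu_k/(\sigma^2+\mu_k)\le\min\{\sigma,\mu_k/\sigma\}$ and are thus $O(e_k+\mu_k)$. Finally, $e_{k+1}=O(\|F(z^{k+1})\|)$ by (6) and Assumption 1. □

## 3 Discussion of the assumptions for piecewise smooth functions

Let $R_1,\dots,R_\ell$ be closed sets that contain $z^*$ and cover a neighborhood of it. Suppose that $F=F^i$ on $R_i$, where each $F^i$ has a locally Lipschitz derivative. Then $F$ is Lipschitz near $z^*$. We use

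$$\mathscr G(s):=\operatorname{conv}\{JF^i(s)\mid s\in R_i\}.$$

This set contains $\partial F(s)$. Indeed, at a point $z$ of differentiability, every direction $v$ satisfies $JF(z)v=JF^i(z)v$ for some $i$ with $z\in R_i$. As $\mathbb R^n$ is not a finite union of proper subspaces, $JF(z)$ equals one such $JF^i(z)$.

For $I\subseteq\{1,\dots,\ell\}$, let $Z^I:=Z\cap\bigcap_{i\in I}R_i$.

**Condition 1** (Joint error bound) There is $\omega_1>0$ such that, for all $I$ and all $s$ near $z^*$,

$$\operatorname{dist}[s,Z^I]\le\omega_1\Big(\|F(s)\|+\sum_{i\in I}\operatorname{dist}[s,R_i]\Big).$$

**Proposition 1** *Condition 1 implies Assumptions 1 and 3.*

*Proof* The case $I=\emptyset$ is Assumption 1. For $j=0,\dots,\ell$, let $Z_j$ consist of the solutions that lie in at least $\ell-j$ of the sets $R_i$. This is a layering. Take $\eta:=1/(2\omega_1)$, a small $\delta$, and an admissible pair $(s,y)$ with $y\in Z_j$. Put $I:=\{i\mid y\in R_i\}$.

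Suppose that $s\in R_i$ for some $i\notin I$. Then $j\ge1$ and $Z^{I\cup\{i\}}\subseteq Z_{j-1}$. Condition 1 at $y$ gives $\operatorname{dist}[y,Z_{j-1}]\le\omega_1\|s-y\|$. Admissibility then forces $s=y$, which contradicts $i\notin I$.

So $F^i(y)=0$ whenever $s\in R_i$, and Taylor expansion of these $F^i$ gives $E(s,y)=O(\|s-y\|^2)$. □

We next verify Condition 1 for functions of the form

$$F(z)=\begin{pmatrix}\Psi(z,P(\Gamma(z)))\\Q(\Gamma(z))\end{pmatrix}. \tag{10}$$

Here $\Psi$ and $\Gamma$ have locally Lipschitz derivatives, and $P,Q$ are continuous and piecewise affine. Cover the domain of $P$ and $Q$ by finitely many full-dimensional convex polyhedra $C_i$ on which they coincide with affine maps $P^i,Q^i$. Put

$$D_i:=\{u\in C_i\mid Q^i(u)=0\},\qquad\Theta^i(z):=\big(\Psi(z,P^i(\Gamma(z))),\,\Gamma(z)\big).$$

Let $I^*:=\{i\mid\Gamma(z^*)\in C_i\}$. We take $R_i:=\Gamma^{-1}(C_i)$ for $i\in I^*$, and obtain $F^i$ from (10) by substituting $P^i,Q^i$. Let $T$ be the face of $\bigcap_{i\in I^*}D_i$ whose relative interior contains $\Gamma(z^*)$, and let $T_0$ be the subspace parallel to $T$.

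**Condition 2** (Transversality) For every $i\in I^*$, the sum $\operatorname{range}J\Theta^i(z^*)+(\{0\}\times T_0)$ is the whole space.

**Proposition 2** *Condition 2 implies Condition 1. If, in addition, all matrices in $\partial Q(\Gamma(z^*))$ have full row rank, then so do all matrices in $\partial F(z^*)$.*

*Proof* Let $\emptyset\ne I\subseteq I^*$, fix $i\in I$, and put $D^I:=\bigcap_{l\in I}D_l$. Then $Z^I=(\Theta^i)^{-1}(\{0\}\times D^I)$. Since $T\subseteq D^I$, Condition 2 gives the regularity condition of [23] for this inclusion. The polyhedron $D^I$ is described by $Q^i(u)=0$ and $u\in C_l$ for $l\in I$. Combining [23] with Hoffman's lemma, we get

$$\operatorname{dist}[s,Z^I]=O\Big(\|F^i(s)\|+\sum_{l\in I}\operatorname{dist}[\Gamma(s),C_l]\Big).$$

By Lipschitz continuity, $\operatorname{dist}[\Gamma(s),C_l]=O(\operatorname{dist}[s,R_l])$ and $\|F^i(s)\|\le\|F(s)\|+O(\operatorname{dist}[s,R_i])$. This proves Condition 1 for $I\neq\emptyset$. For $I=\emptyset$, use the estimate for $\{i\}$ with $s\in R_i$.

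Now let $G\in\partial F(z^*)$. It is a convex combination of the $JF^i(z^*)$, so its second block is $\bar Q\,J\Gamma(z^*)$ with $\bar Q\in\partial Q(\Gamma(z^*))$ and $\bar QT_0=\{0\}$. By Condition 2, $\operatorname{range}J\Gamma(z^*)+T_0$ is the whole space. The second block is therefore surjective.

On the subspace $\{v\mid J\Gamma(z^*)v\in T_0\}$, the second block vanishes. The first blocks of all $JF^i(z^*)$ agree on this subspace, because the $P^i$ agree on $T$. Their common restriction is surjective by Condition 2. Hence $G$ is surjective. □

## 4 Face error bounds for complementarity systems

We return to (1) and (2). The set $\mathscr G(s)$ now consists of the matrices obtained row by row from the chain rule, with arbitrary Clarke subgradients of $\min\{0,\cdot\}$ and $\varphi$. It contains $\partial F(s)$. Define

$$h:=(b,c,d),\qquad\mathscr A:=\{i\mid h_i(z^*)=0\}.$$

For $K\subseteq\mathscr A$, we call $Z^K:=\{y\in Z\mid h_K(y)=0\}$ a *face* of $Z$.

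**Condition 3** (Face error bound) There is $\omega_3>0$ such that, for all $K\subseteq\mathscr A$ and all $s$ near $z^*$,

$$\operatorname{dist}[s,Z^K]\le\omega_3\big(\|F(s)\|+\|h_K(s)\|\big).$$

The choice of $\varphi$ does not affect this condition, since $|\varphi_{\rm FB}|$ and $|\min|$ bound each other up to constant factors [25]. The piecewise error bound [12, Condition 5] concerns the *branches*. These are the faces for which $K$ contains exactly one index from each pair $(c_i,d_i)$ and none from $b$. Condition 3 also covers their intersections and the active components of $b$. A related index error bound is used in [13].

**Theorem 3** *Let Condition 3 hold. If $\varphi=\varphi_{\rm FB}$, then Assumptions 1 and 2 hold, and the conclusion of Theorem 1 is valid for (N) and (LM1). If $\varphi=\min$, then Assumption 3 holds as well, and the conclusion is also valid for (LM2).*

*Proof* The case $K=\emptyset$ is Assumption 1. For $j=0,\dots,|\mathscr A|$, let $Z_j$ be the set of solutions at which at most $j$ of the components $h_i$, $i\in\mathscr A$, are nonzero. This is a layering.

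Let $y\in Z_j$ be near $z^*$ and let $h_i(y)>0$. If $i\notin\mathscr A$, then $h_i(y)$ is bounded below by a positive constant. If $i\in\mathscr A$, apply Condition 3 at $y$ with $K:=\{l\in\mathscr A\mid h_l(y)=0\}\cup\{i\}$. This gives $\operatorname{dist}[y,Z_{j-1}]\le\omega_3h_i(y)$. Consequently, for every $\vartheta\in(0,\frac13]$ there are $\eta,\delta>0$ such that all admissible pairs satisfy

$$\|h(s)-h(y)\|\le\vartheta h_i(y)\quad\text{whenever }h_i(y)>0. \tag{11}$$

Consider the components of $F(s)+G(y-s)$. Those belonging to $a$ are $O(\|s-y\|^2)$. Every other component of $F$ has the form $\phi(v(z))$, where $\phi$ is positively homogeneous and $v=b_i$ or $v=(c_i,d_i)$. Euler's identity gives $\phi(v(s))=\zeta^\top v(s)$ for all $\zeta\in\partial\phi(v(s))$. The corresponding component is thus

$$\zeta^\top\big(v(s)+Jv(s)(y-s)\big)=\zeta^\top v(y)+O(\|s-y\|^2).$$

It remains to bound $\zeta^\top v(y)$ when $v(y)\ne0$.

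If $v=b_i$, then $b_i(s)>0$ by (11), and $\zeta=0$. Otherwise, by symmetry, we may assume $v(y)=(0,t)$ with $t>0$. Write $v(s)=(\alpha,\beta)$. By (11), $|\alpha|\le\vartheta t$ and $\beta\ge\frac23t$. For the minimum function, $\zeta=(1,0)$ and $\zeta^\top v(y)=0$, which proves Assumption 3. For $\varphi_{\rm FB}$,

$$0\le\zeta^\top v(y)=t\Big(1-\frac\beta{\sqrt{\alpha^2+\beta^2}}\Big)\le\frac{t\alpha^2}{2\beta^2}\le\frac98\vartheta|\alpha|\le\frac98\vartheta\|h(s)-h(y)\|.$$

Since $\vartheta$ and $\delta$ can be taken arbitrarily small, Assumption 2 follows. □

By Theorem 2, the rate of (N) is quadratic if the limit satisfies $b(\bar z)>0$ and $c(\bar z)+d(\bar z)>0$. The same holds for $\varphi=\min$ and (LM2) with $\mu_k=\|F(z^k)\|^\theta$, $1\le\theta<2$.

Call $K\subseteq\mathscr A$ *covering* if it contains at least one index from each pair $(c_i,d_i)$. Let $S(s)$ consist of the indices of the negative components of $b(s)$ and, for each $i$, the index of a smaller one of $c_i(s),d_i(s)$. For $s$ near $z^*$, the set $S(s)$ is covering.

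**Proposition 3** *Condition 3 holds in each of the following cases.*

(i) *The functions $a$ and $h$ are affine.*

(ii) *For every covering $K$, the Jacobian of $(a,h_K)$ has constant rank near $z^*$.*

*Proof* We may assume $\varphi=\min$. Given $K$ and $s$, put $K':=K\cup S(s)$. The face $Z^{K'}\subseteq Z^K$ is the solution set of

$$a(z)=0,\quad h_{K'}(z)=0,\quad h(z)\ge0.$$

The residual of this system at $s$ is $O(\|F(s)\|+\|h_K(s)\|)$. The system has a local error bound, by Hoffman's lemma in case (i) and by RCRCQ in case (ii). There are only finitely many sets $K'$. □

In particular, Theorem 3 applies at every solution of every linear complementarity problem. The result is local: far from the solutions, the Newton method for the minimum function can cycle even for P-matrices [2].

The next two examples show that the hypotheses cannot be relaxed in the obvious ways.

*Example 1* The piecewise error bound does not suffice. Let $\psi(t):=t^6\sin^2(1/t)$ and $\psi(0):=0$. Choose local maximizers $t_l\to0$ with $\psi_l:=\psi(t_l)>0$. For $z=(x,y,w,t)$, $z^*=0$ and $i=1,2$, define

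$$c_i(z):=x-i\,(w+\psi(t)),\qquad d_i(z):=y+i\,(w-\psi(t)),$$

with $a$ and $b$ absent. The four branches are given by $c_1=c_2=0$, by $d_1=d_2=0$, by $c_1=d_2=0$, and by $c_2=d_1=0$. They satisfy MFCQ with the directions $(0,1,0,0)$, $(1,0,0,0)$, $(-1,2,-1,0)$ and $(2,-1,1,0)$, respectively. Hence the piecewise error bound holds.

Take $\varphi=\min$ and $\tau\le\frac13$, so that no truncation occurs below. At $(0,0,\psi_l,t_l)$, we have $c=-(2,4)\psi_l$ and $d=0$, and the step (3) leads to $(0,0,-\psi_l,t_l)$. There, $c=0$ and $d=-(2,4)\psi_l$, and the step leads back. So there are cycles arbitrarily close to $z^*$.

Full row rank of the generalized Jacobians does not suffice either. All Clarke gradients of

$$F(x,t):=x+3\max\{-\psi(t),\min\{x,\psi(t)\}\}$$

have first component in $[1,4]$, yet (3) cycles between the points $(\pm3\psi_l,t_l)$. □

*Example 2* The exponent $\theta=2$ is not allowed in (LM2). Take $\varphi=\min$, $c=x$, $d=y$, and

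$$a(x,y):=xy+4\min\{0,x\}^2+4\min\{0,y\}^2.$$

The function $a$ vanishes wherever $\min\{x,y\}=0$, so Condition 3 holds at the origin by Proposition 3(i). Let $\mu=\|F(s)\|^2$ and $s=(-t,\vartheta t)$, with $t>0$ and $|\vartheta|$ small. The step (4) equals $tu$, where $u$ minimizes

$$(u_1-1)^2+t^2\big[(\alpha_0+\alpha_1u_1+\alpha_2u_2)^2+(1+O(t^2))\|u\|^2\big]$$

and $(\alpha_0,\alpha_1,\alpha_2)=(4,-8,-1)+O(|\vartheta|)$. Comparison with $u=(1,0)$ gives $u_1=1+O(t)$. Stationarity in $u_2$ then gives $u_2=-2+O(t+|\vartheta|)$.

The new point is therefore $(\vartheta't',-t')$, with $t'\ge\frac32t$ and $\vartheta'=O(t)$. By symmetry, the argument repeats. However small $t$ is, the iterates from $(-t,0)$ leave a fixed neighborhood of the origin. □

The plain methods may be only linearly convergent, as Example 3 below shows. This is because they forget equations that they have already used. For completeness, we record a simple remedy in the spirit of active set identification [11]. Let $\varphi=\min$ and $K_{-1}:=\emptyset$, and put

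$$K_k:=K_{k-1}\cup S(z^k),\qquad H_k:=(a,h_{K_k}),\qquad\rho_k:=\|H_k(z^k)\|.$$

Compute $z^{k+1}$ by the step (4) for the smooth function $H_k$, with $\mu_k=\rho_k^2$.

**Proposition 4** *Under Condition 3, this method, which solves one linear system per step, converges Q-quadratically to a solution from every starting point close enough to $z^*$.*

*Proof* As long as the iterates are near $z^*$, we have $K_k\subseteq\mathscr A$ and $\|F(z^k)\|\le\rho_k$. So there is $y\in Z^{K_k}$ with $\|y-z^k\|\le2\omega_3\rho_k$. The step $\Delta$ minimizes $\|H_k(z^k)+JH_k(z^k)\Delta\|^2+\rho_k^2\|\Delta\|^2$. As in [26], comparison with $y-z^k$ shows that the minimum is $O(\rho_k^4)$. Hence $\|\Delta\|=O(\rho_k)$ and $\|H_k(z^{k+1})\|=O(\rho_k^2)$.

If $K_{k+1}=K_k$, then $\rho_{k+1}=O(\rho_k^2)$. In any case,

$$\rho_{k+1}\le\|H_k(z^{k+1})\|+\|F(z^{k+1})\|=O(\rho_k).$$

The set $K_k$ changes at most $|\mathscr A|$ times. For $z^0$ close to $z^*$, induction gives $\sum_k\rho_k=O(\rho_0)$, so the iterates stay near $z^*$ and converge to a solution $\bar z$. After the last change, $\rho_k$ and $\|z^k-\bar z\|$ are of the same order, and $\rho_{k+1}=O(\rho_k^2)$. □

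## 5 KKT systems of optimization or variational problems

Consider the system

$$\mathscr L(x,\lambda):=\Phi(x)+Jg(x)^\top\lambda=0,\quad\lambda\ge0,\quad g(x)\le0,\quad\lambda^\top g(x)=0, \tag{12}$$

where $\Phi$ has a locally Lipschitz derivative and $g$ has locally Lipschitz second derivatives. This is (1) with $a=\mathscr L$, $c=-g$ and $d=\lambda$. Let $z^*=(x^*,\lambda^*)$ be a solution, and let $\Lambda$ be the polyhedron of multipliers associated with $x^*$.

The multiplier $\lambda^*$ is *noncritical* if no pair $(u,v)$ with $u\ne0$ satisfies $J_x\mathscr L(z^*)u+Jg(x^*)^\top v=0$ together with

$$Jg_i(x^*)u=0\ \text{ if }\lambda_i^*>0,\qquad v_i=0\ \text{ if }g_i(x^*)<0,\qquad\min\{v_i,-Jg_i(x^*)u\}=0\ \text{ otherwise}.$$

By [17, Proposition 1.43], noncriticality implies that, near $z^*$,

$$\|x-x^*\|+\operatorname{dist}[\lambda,\Lambda]=O(\|F(x,\lambda)\|). \tag{13}$$

**Theorem 4** *If $\lambda^*$ is noncritical, then Condition 3 holds, so Theorem 3 and Proposition 4 apply to (12).*

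*Proof* Given $K\subseteq\mathscr A$, let $I$ index the components of $\lambda$ that occur in $K$. Put $\Lambda^I:=\{\lambda\in\Lambda\mid\lambda_I=0\}$, a polyhedron containing $\lambda^*$. The components of $g$ that occur in $K$ vanish at $x^*$, so $\{x^*\}\times\Lambda^I\subseteq Z^K$. By Hoffman's lemma,

$$\operatorname{dist}[\lambda,\Lambda^I]=O(\operatorname{dist}[\lambda,\Lambda]+\|\lambda_I\|).$$

Now use (13). □

No constraint qualification, strict complementarity or second-order sufficient condition is needed. The hypothesis is the same as in [12, Sect. 6].

## 6 Generalized Nash equilibrium problems

There are $N$ players. Player $\nu$ controls the block $x^\nu$ of $x$ and solves

$$\min_{x^\nu}f_\nu(x)\quad\text{s.t.}\quad g_i(x)\le0,\ \ i\in\mathscr M_\nu.$$

The sets $\mathscr M_\nu$ cover all indices of $g$ and may overlap. Shared constraints typically make the solutions nonisolated.

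Concatenating the players' KKT conditions gives a system (1). When all constraints are shared, [12, Condition 7] asks for locally constant rank of certain submatrices of the Jacobian of the stationarity equations and $g$. These arise by deleting the rows of inactive constraints and the columns of their multipliers. In addition, one may delete any rows of constraints whose multipliers all vanish at $z^*$, and any columns of multipliers that vanish at $z^*$.

Each matrix in Proposition 3(ii) reduces to such a submatrix once repeated rows are removed and unit rows are eliminated with their columns. Hence that condition implies Condition 3, and Theorem 3 applies.

We now turn to the conjecture of [8], which concerns the Fritz John conditions. These consist of the equations

$$\Psi^\nu(x,\xi,\lambda):=\xi^\nu\nabla_{x^\nu}f_\nu(x)+\sum_{i\in\mathscr M_\nu}\lambda_i^\nu\nabla_{x^\nu}g_i(x)=0,\qquad\nu=1,\dots,N,$$

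and, with $v=g(x)$, the relations

$$\xi\ge0,\quad\lambda\ge0,\quad v\le0,\quad\lambda_i^\nu v_i=0,\quad\xi^\nu+\sum_{i\in\mathscr M_\nu}\lambda_i^\nu=1. \tag{14}$$

There are many ways to turn (14) into nonsmooth equations, and we treat the piecewise affine ones together. An *encoding* is a pair of continuous piecewise affine maps $P,Q$ such that $(\xi,\lambda,v)$ satisfies (14) if and only if $(\xi,\lambda)=P(w)$ and $Q(w,v)=0$ for some $w$. This permits minima, maxima, absolute values and additional variables. The resulting equation is

$$F(x,w):=\begin{pmatrix}\Psi(x,P(w))\\Q(w,g(x))\end{pmatrix}=0. \tag{15}$$

It has the form (10) with $\Gamma(x,w)=(w,g(x))$.

We call an encoding *regular* if all matrices in $\partial Q$ have full row rank at every zero of $Q$. An example is given by $\xi^\nu=\max\{0,w_0^\nu\}$, $\lambda_i^\nu=\max\{0,w_i^\nu\}$ and the equations

$$v_i-\min\Big\{0,\max_{\nu:\,i\in\mathscr M_\nu}w_i^\nu\Big\}=0,\qquad\xi^\nu+\sum_{i\in\mathscr M_\nu}\lambda_i^\nu-1=0. \tag{16}$$

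Indeed, $v$ enters the first group through the identity matrix and is absent from the second. At a zero, each equation of the second group contains a positive variable that occurs in no other equation of that group.

The nonsmooth projection method projects $z^k$ onto the solution set of the linearized equation:

$$z^{k+1}=z^k-G_k^\top(G_kG_k^\top)^{-1}F(z^k),\qquad G_k\in\partial F(z^k). \tag{17}$$

**Theorem 5** *Let the functions $f_\nu$ and $g$ be of class $C^\infty$, and fix an encoding. Replace $f_\nu(x)$ by $f_\nu(x)+(\pi^\nu)^\top x^\nu$ and $g(x)$ by $g(x)+Bx+\beta$. For Lebesgue-almost every $\pi:=(\pi^1,\dots,\pi^N,B,\beta)$, the following assertions hold at every solution $z^*$ of (15).*

(i) *Assumptions 1 and 3 hold, so (N), (LM1) and (LM2) converge locally as in Theorem 1.*

(ii) *If all matrices in $\partial F(z^*)$ have full row rank, then (17) is well defined and converges R-linearly to a solution from every starting point close enough to $z^*$, for all choices of $G_k$.*

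(iii) *If the encoding is regular, the rank hypothesis of (ii) is satisfied.*

*Proof* We show that Condition 2 holds at all solutions for almost every $\pi$. Arguments of this kind are standard for GNEPs; see [8,15]. In the notation of Sect. 3,

$$\Theta^i(x,w;\pi)=\big(\Psi(x,P^i(w);\pi),\ w,\ g(x)+Bx+\beta\big).$$

Let $U_i$ be the open set of points $(x,w)$ at which $P^i(w)$ has $(\xi^\nu,\lambda^\nu)\ne0$ for every $\nu$. By (14), $U_i$ contains every solution whose image under $\Gamma$ lies in $C_i$.

On $U_i$, the derivative of $\Theta^i$ with respect to $(w,\pi)$ is surjective. To see this, first prescribe the second component through $w$. Next, prescribe $\Psi^\nu$ through $\pi^\nu$ if $\xi^\nu\ne0$. If $\xi^\nu=0$, use the $x^\nu$-block of a row $l$ of $B$ with $\lambda_l^\nu\ne0$. Different players use different parameters here. Finally, prescribe the last component through $\beta$, which does not occur in $\Psi$.

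By the parametric transversality theorem [14, Chapter 2], for any fixed affine subspace and almost every $\pi$, the map $\Theta^i(\cdot\,;\pi)$ is transversal to that subspace on $U_i$. We apply this to all $i$ and all subspaces $\{0\}\times\operatorname{aff}T$, where $T$ is a face of an intersection of some of the $D_l$. These are finitely many and do not depend on $\pi$. Outside a null set, Condition 2 therefore holds at every solution. Propositions 1 and 2 give (i) and (iii).

In case (ii), compactness and upper semicontinuity of $\partial F$ bound the singular values of all $G\in\partial F(s)$ away from zero for $s$ near $z^*$. There, (17) coincides with (N) for small $\tau$. By (6), the iterates of (N) remain in that neighborhood when $z^0$ is close enough to $z^*$. □

The linear rate cannot be improved, even generically.

*Example 3* Take two players with scalar variables and

$$f_1=\tfrac12x_1^2+9x_1x_2-x_1,\qquad f_2=\tfrac12x_2^2+x_1x_2-x_2.$$

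They share the constraint $x_1+x_2\le0$, and player 1 also has $-x_1\le0$. Use the encoding (16), and let $u$ be the variable of the private constraint. With $z=(x_1,x_2,u,\xi^1,\lambda^1,\xi^2,\lambda^2)$, near $z^*=(0,0,0,\frac12,\frac12,\frac12,\frac12)$ we have

$$F(z)=\begin{pmatrix}\xi^1(x_1+9x_2-1)-\max\{0,u\}+\lambda^1\\\xi^2(x_1+x_2-1)+\lambda^2\\-x_1-\min\{0,u\}\\x_1+x_2\\\xi^1+\lambda^1+\max\{0,u\}-1\\\xi^2+\lambda^2-1\end{pmatrix}.$$

At $z^*$, the Jacobian with respect to the six variables other than $u$ is nonsingular. The Jacobians of the pieces for $u\ge0$ and $u\le0$ have kernels spanned by

$$e_+=(0,0,1,-1,0,0,0)\quad\text{and}\quad e_-=(1,-1,-1,-2,2,0,0).$$

From a point $s$ with $\pm u>0$, the step (17) projects $s-z^*$ orthogonally onto $\mathbb Re_\pm$, up to an error $O(\|s-z^*\|^2)$.

Suppose that $s-z^*$ is small and points almost along $-e_+$. Then $u<0$. Since $e_+^\top e_-=1>0$, the new point lies almost along $-e_-$, with an angular error $O(\|s-z^*\|)$. There $u>0$, and the next step returns to the direction $-e_+$. Thus, for an open set of starting points accumulating at $z^*$,

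$$\frac{\|z^{k+1}-z^*\|}{\|z^k-z^*\|}\to\frac{e_+^\top e_-}{\|e_+\|\,\|e_-\|}=\frac1{\sqrt{22}}.$$

Under $C^3$-small perturbations of the data, the implicit function theorem gives a nearby solution with $u=0$, and $e_+^\top e_-$ remains positive. So the linear rate persists on an open set of GNEPs. □

## 7 Semidefinite complementarity systems

Let $X,Y$ map $\mathbb R^n$ into the symmetric $r\times r$ matrices, equipped with the Frobenius norm. Assume that $a,X,Y$ have locally Lipschitz derivatives. We consider

$$a(z)=0,\quad X(z)\succeq0,\quad Y(z)\succeq0,\quad\langle X(z),Y(z)\rangle=0.$$

Let $\Pi$ be the projection onto the positive semidefinite cone, and put $A:=X-Y$. The system is equivalent to

$$F(z):=\big(a(z),\ X(z)-\Pi(A(z))\big)=0.$$

The set $\mathscr G(s)$ is formed by the chain rule with elements of $\partial\Pi(A(s))$. Put $r^*:=\operatorname{rank}A(z^*)$ and

$$Z_j:=\{y\in Z\mid\operatorname{rank}A(y)\le r^*+j\},\qquad j=0,\dots,r-r^*.$$

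Let $\sigma_l$ denote the $l$-th largest singular value, with $\sigma_{r+1}:=0$.

**Condition 4** (Rank error bound) There is $\omega_4>0$ such that, for all $j$ and all $s$ near $z^*$,

$$\operatorname{dist}[s,Z_j]\le\omega_4\big(\|F(s)\|+\sigma_{r^*+j+1}(A(s))\big).$$

We need a quantitative form of the strong semismoothness of $\Pi$, which was established in [24]. Let $\gamma(A)$ be the smallest nonzero singular value of $A$, with $\gamma(0):=\infty$.

**Lemma 3** *For symmetric $A,B$ and $\mathscr W\in\partial\Pi(B)$,*

$$\|\Pi(B)+\mathscr W(A-B)-\Pi(A)\|\le4\|A-B\|^2/\gamma(A).$$

*Proof* The estimate is preserved under limits and convex combinations. We may therefore assume that $\Pi$ is differentiable at $B$, that is, $B$ is nonsingular, and that $\mathscr W=\Pi'(B)$. By homogeneity, $\mathscr WB=\Pi(B)$. So we must bound $R:=\Pi(A)-\mathscr WA$, and we may assume $A\ne0$.

Let $(\beta_i,u_i)$ and $(\alpha_k,v_k)$ be orthonormal eigenpairs of $B$ and $A$. Write $\gamma:=\gamma(A)$, $t_+:=\max\{0,t\}$, and

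$$h_{ik}:=u_i^\top(A-B)v_k=(\alpha_k-\beta_i)\,u_i^\top v_k.$$

Let $w_{ij}\in[0,1]$ be the divided difference of $t_+$ at $\beta_i,\beta_j$. The Daleckii–Krein formula [3, Chapter V] gives

$$u_i^\top Ru_j=\sum_k\big((\alpha_k)_+-w_{ij}\alpha_k\big)(u_i^\top v_k)(u_j^\top v_k). \tag{18}$$

The coefficient of the $k$-th term has modulus at most $|\alpha_k|$. We claim that $|u_i^\top Ru_j|\le\frac4\gamma\sum_k|h_{ik}||h_{jk}|$.

If $\beta_i,\beta_j$ have the same sign, only those $\alpha_k$ of the opposite sign contribute. Their distances to $\beta_i$ and $\beta_j$ are at least $|\alpha_k|\ge\gamma$, and the claim follows.

Now let $\beta_i>0>\beta_j$. If $\beta_i-\beta_j\le\gamma/2$, every nonzero $\alpha_k$ has distance at least $|\alpha_k|/2$ from both, and the claim follows again.

If $\beta_i-\beta_j>\gamma/2$, we use $\sum_k(u_i^\top v_k)(u_j^\top v_k)=0$ to subtract a constant from all coefficients in (18). They become $\chi(\alpha_k)$, where $\chi$ is $t_+$ minus its affine interpolant at $\beta_i,\beta_j$. Explicitly, $\chi(t)=(1-w_{ij})(t-\beta_i)$ for $t\ge0$, and $\chi(t)=-w_{ij}(t-\beta_j)$ for $t\le0$. Since $w_{ij}=\beta_i/(\beta_i-\beta_j)$,

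$$|\chi(t)|\le\frac{|t-\beta_i|\,|t-\beta_j|}{\beta_i-\beta_j}.$$

This proves the claim in the last case. The lemma follows from the Cauchy–Schwarz inequality and $\sum_{i,k}h_{ik}^2=\|A-B\|^2$. □

**Theorem 6** *Condition 4 implies Assumptions 1 and 2. Hence (N) and (LM1) converge locally as in Theorem 1.*

*Proof* The case $j=r-r^*$ is Assumption 1. Let $y\in Z_j$ be near $z^*$. Since $X(y)=\Pi(A(y))$, Taylor expansion and Lemma 3 give

$$E(s,y)=O\big(\|s-y\|^2+\|s-y\|^2/\gamma(A(y))\big).$$

Write $\operatorname{rank}A(y)=r^*+j'$ with $0\le j'\le j$. If $j'=0$, then $\gamma(A(y))$ is bounded away from zero. Otherwise, Condition 4 gives

$$\operatorname{dist}[y,Z_{j-1}]\le\operatorname{dist}[y,Z_{j'-1}]\le\omega_4\gamma(A(y)).$$

So $E(s,y)=O((\delta+\eta)\|s-y\|)$ for $(\eta,\delta)$-admissible pairs. □

At an isolated solution, Condition 4 reduces to the ordinary error bound. The following criterion of linear independence type allows nonisolated solutions without strict complementarity.

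**Proposition 5** *Put $X^*:=X(z^*)$ and $Y^*:=Y(z^*)$. Condition 4 holds if the linear map*

$$(v,W)\mapsto\big(Ja(z^*)v,\ \ JX(z^*)v+WX^*+X^*W^\top,\ \ JY(z^*)v-W^\top Y^*-Y^*W\big),$$

*defined for $v\in\mathbb R^n$ and $W\in\mathbb R^{r\times r}$, is surjective.*

*Proof* This map is the derivative at $(z^*,I)$ of

$$H(z,U):=\big(a(z),\ UX(z)U^\top,\ U^{-\top}Y(z)U^{-1}\big).$$

By the Lyusternik–Graves theorem [7], $H$ is metrically regular there. Given $s$ and $j$, let $A'$ be a best symmetric approximation of $A(s)$ of rank at most $r^*+j$. Put $\zeta:=(0,\Pi(A'),\Pi(-A'))$. Since $Y-\Pi(-A)=X-\Pi(A)$,

$$\|H(s,I)-\zeta\|=O\big(\|F(s)\|+\sigma_{r^*+j+1}(A(s))\big).$$

Metric regularity gives $(y,U)$ with $H(y,U)=\zeta$, at a distance of this order from $(s,I)$. The transformation by $U$ preserves semidefiniteness, ranks and the inner product of the two matrices. Hence $y\in Z_j$. □

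## 8 Concluding remarks

Under error bounds for the faces of the solution set, plain semismooth Newton and Levenberg–Marquardt steps with the stated parameter rules converge locally, even at degenerate nonisolated solutions. For affine systems, KKT systems with noncritical multipliers, and generic GNEPs, the constraints in the subproblems of [12] are therefore not needed for local convergence. Without them, the rate may drop to linear. For systems (1) that satisfy the face error bound, Proposition 4 restores the quadratic rate with linear systems only.

Two limitations remain. Our contraction factor comes from a recursion over the layers and may be very close to one when there are many of them. Moreover, we have not proved convergence with a vanishing regularization parameter for the Fischer–Burmeister or the semidefinite reformulation.
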